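# Bisect Your Steps: An Elementary Proof of the Optimal Euler Schedule for Isotropic Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model generates samples by stepping through a finite list of noise levels, its sampling schedule. Sabour, Fidler and Kreis (2024) found the schedule that minimizes the Kullback–Leibler (KL) error of the Euler sampler on isotropic Gaussian data with standard deviation $c$: the angles $\arctan(t_i/c)$ are equally spaced. We give a short proof of this theorem, including existence and uniqueness of the optimum. A difference of two squares shows that each noise level must bisect the angle between its neighbours. The proof differentiates no objective and needs neither the Gaussian KL formula nor trigonometric identities. We also prove the KL upper bound behind their method without Girsanov's theorem, assuming that the second of the two equations compared is determined pathwise by its initial value and noise. This covers Lipschitz drifts and the linearized equations of stochastic solvers.

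## 1. Introduction

Diffusion models (DMs) turn noise into data by integrating a differential equation (Song et al., 2021b; Karras et al., 2022). Each integration step costs a network evaluation. When only a few steps are affordable, their placement has a large effect on the output.

*Align Your Steps* (Sabour et al., 2024) treats this placement as an optimization problem. Its main analytical result, Theorem 3.1 there, solves the problem exactly for Euler's method on isotropic Gaussian data. The original proof writes the KL divergence in terms of a rational function of all the noise levels. It then sets the partial derivatives to zero, solves a quadratic equation, and recognizes the root as the tangent of an average of two angles. A shorter route is available through Ren et al. (2025), who reduce the Gaussian sampler to a product of cosines. One then needs a sharp $n$-variable inequality for that product, along with the dependence of the divergence on it.

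We show that it is enough to look at two consecutive steps. An Euler step makes the samples too narrow. Inserting one more noise level recovers at most half of the lost width, and it recovers exactly half only at an angle bisector. An optimal schedule therefore consists of bisectors, which determines it.

**Contributions.** *(i)* We prove the Gaussian optimal schedule theorem at full strength by this argument. The same proof shows that the optimum is global and unique, even among unordered schedules. *(ii)* As a complement, we prove the second theorem of Sabour et al., their KL upper bound, from basic properties of the KL divergence. Their statement leaves its regularity conditions unspecified. Ours uses an explicit pathwise uniqueness assumption, which their solver equations satisfy.

## 2. Background

**Forward process.** We use the parametrization of Karras et al. (2022). Let $p(\cdot,t)$ be the law of $\mathbf x_0+t\boldsymbol\epsilon$, where $\mathbf x_0\sim p_{\rm data}$ and $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\mathbf I_d)$ are independent.

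**Sampling.** The probability flow ODE

$$\frac{d\mathbf x}{dt}=-t\,\nabla\log p(\mathbf x,t)$$

transports these laws into one another. A forward Euler step from level $b$ to level $a$, also known as a DDIM step (Song et al., 2021a), is

$$\mathbf x\mapsto \mathbf x-(a-b)\,b\,\nabla\log p(\mathbf x,b).\tag{1}$$

A schedule is a list $\mathbf t=(t_0,\dots,t_n)$ with $t_{\min}=t_0<\dots<t_n=t_{\max}$. The sampler draws from $p(\cdot,t_n)$ and applies (1) from $t_i$ to $t_{i-1}$ for $i=n,\dots,1$. We write $q_{\mathbf t}$ for its output law.

## 3. Optimizing Schedules by Elementary Arguments

Sec. 3.1 treats the Gaussian schedule, and Sec. 3.2 treats the KL upper bound. The two arguments are independent.

### 3.1. Why Optimal Steps Bisect

**Theorem 3.1** (Sabour et al., 2024; proof in App. A.1). *Let $d,n\ge1$, $c>0$ and $0\le t_{\min}<t_{\max}<\infty$. Let $p_{\rm data}=\mathcal N(\mathbf 0,c^2\mathbf I_d)$ and write $p=p(\cdot,t_{\min})$. The unique $n$-step schedule minimizing $D_{\rm KL}(p\,\Vert\,q_{\mathbf t})$ is*

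$$t_i^*=c\tan\!\left(\Big(1-\frac in\Big)\arctan\frac{t_{\min}}c+\frac in\arctan\frac{t_{\max}}c\right).$$

*It remains the unique minimizer if $t_1,\dots,t_{n-1}$ may be arbitrary points of $[t_{\min},t_{\max}]$.*

To see the idea, represent the noise level $t$ by the planar unit vector pointing along $(c,t)$. Relative to the exact flow, an Euler step scales the sample by the inner product of the vectors at its two ends. For any three unit vectors,

$$\underbrace{\langle \mathbf u_-,\mathbf u\rangle\langle \mathbf u,\mathbf u_+\rangle}_{\text{two Euler steps}}\ \le\ \frac12\Big(\underbrace{\langle \mathbf u_-,\mathbf u_+\rangle}_{\text{one Euler step}}+\underbrace{1}_{\text{exact flow}}\Big).\tag{2}$$

For vectors representing noise levels, equality holds exactly when $\mathbf u$ bisects the angle between $\mathbf u_-$ and $\mathbf u_+$. Any interior level that is not a bisector can therefore be improved.

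### 3.2. Bounding Discretization Errors without Girsanov's Theorem

For general data, Sabour et al. minimize an upper bound on the divergence between two stochastic differential equations (SDEs) in $\mathbb R^d$:

$$\text{SDE }j:\qquad d\mathbf x_t=\mathbf f_j(\mathbf x_{0\to t},t)\,dt+g(t)\,d\mathbf w_t,\qquad t\in[0,T],\quad j=1,2.$$

The drifts are measurable functions of time and of the path so far. We take $g$ to be deterministic, square integrable and nonzero almost everywhere. A solution is continuous, is adapted to a filtration for which $\mathbf w$ is a Brownian motion, and has almost surely integrable drift. Put $\mathcal C=C([0,T];\mathbb R^d)$.

**Assumption R.** There is a Borel map $\Phi:\mathcal C\to\mathcal C$ such that $\mathbf x=\Phi(\mathbf z)$ whenever $\mathbf x,\mathbf z\in\mathcal C$ satisfy

$$\mathbf x_t=\mathbf z_t+\int_0^t\mathbf f_2(\mathbf x_{0\to s},s)\,ds\qquad\text{for all }t\in[0,T].\tag{3}$$

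App. A.3 checks this for Lipschitz drifts and for linearized solvers with an arbitrary measurable denoiser.

**Theorem 3.2** (KL upper bound; proof in App. A.2). *Suppose Assumption R holds. Take solutions of SDE 1 and SDE 2 with the same initial law, and let $P_1,P_2$ be their laws at time $T$. With the expectation taken along the solution of SDE 1,*

$$D_{\rm KL}(P_1\Vert P_2)\le \mathrm{KLUB}:=\frac12\,\mathbb E\int_0^T\frac{\Vert\mathbf f_1(\mathbf x_{0\to t},t)-\mathbf f_2(\mathbf x_{0\to t},t)\Vert^2}{g(t)^2}\,dt .$$

The proof moves the difference of the drifts into the noise and delays it by one cell of a fine grid. Each noise increment is then a Gaussian whose mean is known in advance, so the chain rule for the KL divergence applies directly.

## 4. Related Work

**Gaussian schedules.** Theorem 3.1 is due to Sabour et al. (2024). They obtain the bisection relation as a stationarity condition, leaving implicit that a minimum is attained among strictly increasing schedules. Stančević et al. (2025) interpret the schedule as a rescaled entropic time. Becker et al. (2026) recover it as a special case of their elliptic schedules.

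**Angular descriptions of DDIM** go back to Salimans and Ho (2022). The closest work to ours is Ren et al. (2025). For an isotropic Gaussian prior, they identify the inner product in the DDIM multiplier and obtain a product of cosines. They also record that this product is largest at equal angles. We therefore claim no novelty for Step 1 of App. A.1 or for that extremal fact.

Our simplification lies in the remaining two steps, which Table 1 compares with the alternatives. The gain over the original proof is substantial. The cosine route is already short, and our gain over it is in the tools and computation required rather than in length.

*Table 1. Ingredients used once the Euler multiplier is known. The middle row is the standard way to complete the cosine formula to a proof of Theorem 3.1.*

| Proof | Handling the divergence | Finding the optimum |
|---|---|---|
| Sabour et al. | Closed form and its derivative | Partial derivatives, a quadratic equation, a half-angle identity |
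| Cosine product | Closed form and its derivative | Strict concavity of $\log\cos$, Jensen's inequality with its equality case |
| App. A.1 | One comparison of expectations | Compactness, a difference of two squares |

The individual devices are classical. Inequality (2) is a real case of the inequality of Buzano (1974), and we prove it where it is used. Improving an extremal configuration locally is the idea of Maclaurin's proof of the AM–GM inequality. Step 2 is a monotone likelihood ratio argument.

**KL bounds for SDEs.** Sabour et al. derive their bound from Girsanov's theorem, following Chen et al. (2023). The underlying inequality for Brownian motion with drift goes back to Föllmer (1985). Lehec (2013, Proposition 1) proves it using Girsanov's theorem and lower semicontinuity. Passing to the driving noise by data processing appears, for example, in Li et al. (2023), and Reeves and Pfister (2025) analyze diffusion samplers by information-theoretic methods. Discretizing to apply the chain rule and delaying an adapted process are both standard ideas, which App. A.2 assembles into a short argument.

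The Girsanov proof in Sabour et al. uses a martingale condition and uniqueness in law for SDE 2. Ours needs no martingale condition but asks for a stronger form of uniqueness. It does not cover equations that are unique only in law.

## 5. Conclusions and Future Work

For isotropic Gaussian data, the optimal Euler schedule follows from one local rule: each noise level bisects the angle between its neighbours. Under Assumption R, the KL upper bound used for general data follows from the chain rule and a limit. For anisotropic Gaussian data, each covariance eigenvalue defines its own angle, and the corresponding bisectors generally disagree. It would be interesting to find an equally simple description of the best compromise.

## A. Theoretical Details

### A.1. Proof of the Optimal Gaussian Schedule

Let $t_1,\dots,t_{n-1}$ range freely over $[t_{\min},t_{\max}]$. Put

$$\rho_i=\sqrt{c^2+t_i^2},\qquad \mathbf u_i=(c,t_i)/\rho_i .$$

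Then $p(\cdot,t_i)=\mathcal N(\mathbf 0,\rho_i^2\mathbf I)$, and $\mathbf u_i$ is the unit vector at angle $\alpha_i=\arctan(t_i/c)\in[0,\pi/2)$.

**Step 1: The output is a shrunken copy of the target.** The score at level $t_i$ is $-\mathbf x/\rho_i^2$. By (1), the step from $t_i$ to $t_{i-1}$ multiplies the sample by

$$1+\frac{(t_{i-1}-t_i)\,t_i}{\rho_i^2}=\frac{c^2+t_{i-1}t_i}{\rho_i^2}=\frac{\rho_{i-1}}{\rho_i}\,\langle\mathbf u_{i-1},\mathbf u_i\rangle .$$

Let $X\sim p$, and write $Q_r$ for the law of $rX$. The ratios $\rho_{i-1}/\rho_i$ telescope, so $q_{\mathbf t}=Q_r$ with

$$r=\prod_{i=1}^n\langle\mathbf u_{i-1},\mathbf u_i\rangle\in(0,1].$$

**Step 2: Less shrinkage is better.** Let $0<r<s\le1$. Since $Q_s$ is the wider Gaussian, the quadratic $\ell=\log(dQ_s/dQ_r)$ increases with $\Vert\mathbf x\Vert$. Hence

$$D_{\rm KL}(p\Vert Q_r)-D_{\rm KL}(p\Vert Q_s)=\mathbb E\,\ell(X)\ \ge\ \mathbb E\,\ell(sX)=D_{\rm KL}(Q_s\Vert Q_r)>0 .$$

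The minimizers of the divergence are therefore exactly the maximizers of $r$.

**Step 3: A maximizer consists of bisectors.** The continuous function $r$ attains its maximum on $[t_{\min},t_{\max}]^{n-1}$. Take any maximizer and any $0<i<n$. Put $\mathbf v=\mathbf u_{i-1}+\mathbf u_{i+1}$ and $\mathbf e=\mathbf u_{i-1}-\mathbf u_{i+1}$, which are orthogonal. The two factors of $r$ that involve $t_i$ satisfy

$$4\,\langle\mathbf u_{i-1},\mathbf u_i\rangle\langle\mathbf u_i,\mathbf u_{i+1}\rangle=\langle\mathbf v,\mathbf u_i\rangle^2-\langle\mathbf e,\mathbf u_i\rangle^2\le\Vert\mathbf v\Vert^2,$$

which is (2). Since $\mathbf v\perp\mathbf e$ and $\langle\mathbf v,\mathbf u_i\rangle>0$, equality holds exactly when $\mathbf u_i$ is the bisector $\mathbf v/\Vert\mathbf v\Vert$. The bisector corresponds to a level between $t_{i-1}$ and $t_{i+1}$, so it is an allowed choice. The other factors of $r$ are positive, and maximality therefore forces

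$$\alpha_i=\tfrac12(\alpha_{i-1}+\alpha_{i+1}).$$

Thus $\alpha_0,\dots,\alpha_n$ is an arithmetic progression. The only maximizer is $\mathbf t^*$, which is strictly increasing and hence a schedule. ∎

### A.2. Proof of the KL Upper Bound

We write $D_{\rm KL}(A\Vert B)$ for the divergence between the laws of $A$ and $B$. We use four textbook facts, valid on Polish spaces (see Dupuis and Ellis, 1997).

- *Data processing:* applying the same measurable map to both variables does not increase the divergence.
- *Chain rule:* the divergence between two finite sequences is the sum of the divergences between their successive conditional laws, averaged under the first sequence.
- *Convexity:* the divergence of a mixture from a fixed law is at most the average divergence of its components from that law.
- *Lower semicontinuity:* if $A_m\to A$ and $B_m\to B$ in law, then $D_{\rm KL}(A\Vert B)\le\liminf_m D_{\rm KL}(A_m\Vert B_m)$.

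**Step 1: Pass to the noise.** We may assume $\mathrm{KLUB}<\infty$. Let $\mathbf x$ be the solution of SDE 1, with completed filtration $(\mathcal F_t)$, and set

$$\boldsymbol\delta_t=(\mathbf f_1-\mathbf f_2)(\mathbf x_{0\to t},t),\qquad U_t=\int_0^t\boldsymbol\delta_s\,ds,\qquad Z_t=\mathbf x_0+\int_0^tg(s)\,d\mathbf w_s .$$

By Cauchy–Schwarz, $\boldsymbol\delta$ is almost surely integrable, so $U$ is continuous and adapted. The path $\mathbf x$ solves (3) with $\mathbf z=Z+U$, and therefore $\mathbf x=\Phi(Z+U)$. The solution of SDE 2 is $\Phi$ applied to a process with the law of $Z$. By data processing, it suffices to prove

$$D_{\rm KL}(Z+U\,\Vert\,Z)\le\mathrm{KLUB}.\tag{4}$$

**Step 2: Delay the drift by one cell.** Choose $0=\tau_0<\dots<\tau_m=T$ so that $g^2$ has the same integral $h$ over every cell. Put $\tau_{-1}=0$ and define

$$Y_k=Z_{\tau_k}+U_{\tau_{k-1}}\quad(0\le k\le m),\qquad \mathbf a_k=U_{\tau_{k-1}}-U_{\tau_{k-2}}\quad(1\le k\le m).$$

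Both $\mathbf a_k$ and $Y_0,\dots,Y_{k-1}$ are $\mathcal F_{\tau_{k-1}}$-measurable. Given $\mathcal F_{\tau_{k-1}}$, the increment $Y_k-Y_{k-1}$ has law $\mathcal N(\mathbf a_k,h\mathbf I)$. Given only $Y_0,\dots,Y_{k-1}$, its law is a mixture of these Gaussians.

The sequence $(Z_{\tau_k})$ starts at $Z_0=Y_0$, and each of its increments is $\mathcal N(\mathbf 0,h\mathbf I)$ independently of the past. The divergence of $\mathcal N(\mathbf a,h\mathbf I)$ from $\mathcal N(\mathbf 0,h\mathbf I)$ is $\Vert\mathbf a\Vert^2/(2h)$. The chain rule and convexity give

$$D_{\rm KL}\big((Y_k)_{k=0}^m\,\Vert\,(Z_{\tau_k})_{k=0}^m\big)\le\sum_{k=1}^m\frac{\mathbb E\Vert\mathbf a_k\Vert^2}{2h}\le\mathrm{KLUB}.\tag{5}$$

The last inequality holds because $\Vert\mathbf a_k\Vert^2\le h\int_{\tau_{k-2}}^{\tau_{k-1}}\Vert\boldsymbol\delta_s\Vert^2g(s)^{-2}\,ds$, again by Cauchy–Schwarz.

**Step 3: Refine the grid.** Interpolate both sequences linearly between the times $\tau_k$. By data processing, the bound (5) also holds for the interpolated paths. The function $t\mapsto\int_0^tg^2$ is continuous and strictly increasing, so the mesh tends to zero as $m\to\infty$. The paths of $Z$ and $U$ are uniformly continuous, so the two interpolations almost surely converge uniformly to $Z+U$ and $Z$. Lower semicontinuity yields (4). ∎

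### A.3. Checking the Regularity Assumption

**Lipschitz drifts.** Suppose that $\mathbf f_2$ is integrable along the zero path and that

$$\Vert\mathbf f_2(\mathbf x_{0\to t},t)-\mathbf f_2(\mathbf y_{0\to t},t)\Vert\le L\sup_{s\le t}\Vert\mathbf x_s-\mathbf y_s\Vert.$$

Picard iteration and Grönwall's inequality show that (3) has a unique solution, which depends continuously on $\mathbf z$. This defines $\Phi$.

**Linearized solvers.** In the application of Sabour et al., SDE 2 describes a single-step or multistep solver. After reversing time, its drift on each of finitely many intervals $[s_j,s_{j+1})$ has the form

$$\mathbf f_2(\mathbf x_{0\to t},t)=a(t)\,\mathbf x_t+\mathbf b_j(\mathbf x_{0\to s_j},t).$$

Here $a$ is integrable, and $\mathbf b_j$ combines earlier denoiser outputs with coefficients that are integrable in $t$. On each interval, (3) is a linear equation whose forcing is already determined. Solving it interval by interval defines a Borel map $\Phi$. The denoiser only needs to be measurable.

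**Any drift for which (3) has at most one solution for each $\mathbf z$.** This includes locally Lipschitz drifts. Consider the map $\mathbf x\mapsto\mathbf x-\int_0^{\cdot}\mathbf f_2(\mathbf x_{0\to s},s)\,ds$ on the Borel set of paths along which $\mathbf f_2$ is integrable. It is Borel and, by uniqueness, injective. The Lusin–Souslin theorem states that an injective Borel map from a Borel subset of a Polish space into a Polish space has a Borel image and a Borel inverse (Kechris, 1995, §15). We take $\Phi$ to be this inverse, extended by zero.
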